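# Support Vector Hazards Machine Revisited: A Case-Control Exchange Proof of the Risk Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The support vector hazards machine (SVHM) of Wang, Chen and Zeng (2016) learns a risk score from right-censored data by comparing each subject who has an event with those still at risk. Its main theorem is a learning rate, obtained from entropy bounds and empirical process theory. In this paper, we replace that machinery by an elementary argument in which a test case and its control are exchanged with two training subjects. For sample size $n$ and regularization parameter $\lambda$, the argument bounds the stochastic error by a constant times $1/(n\lambda)$. This improves the published bound and involves neither the bandwidth nor the dimension. We also show that the published theorem is false as printed, because its deterministic approximation term is incorrect. Our proof reduces its conclusion, under the original hypotheses, to a necessary and sufficient condition on that term. Finally, we obtain consistency and learning rates for corrected tuning parameters, and give a short proof of the optimality of the hazard comparison rule.

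**Keywords:** support vector machine, survival analysis, risk bound, algorithmic stability, nested case-control sampling

## 1. Introduction

Many clinical studies aim to rank subjects by their risk of a disease whose onset is observed for only part of the cohort. Wang, Chen and Zeng (2016), hereafter WCZ, proposed SVHM for this purpose. Unlike methods based on inverse probability weighting (Goldberg and Kosorok, 2017), it needs no model for the censoring distribution. Xie et al. (2024) developed a related method for time-dependent covariates. The theory of SVHM consists of a description of the optimal decision rule (WCZ, Theorem 3.1) and the main result, a learning rate for the fitted score (WCZ, Theorem 3.2).

The obstacle to proving a rate is that each term of the empirical loss is divided by the random size of a risk set. The original proof, which is the only one we know, expands these ratios and bounds the resulting empirical process over a ball of functions. It relies on the Gaussian entropy estimates of Steinwart and Scovel (2007) and on a tail inequality from van der Vaart and Wellner (1996).

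For uncensored outcomes, algorithmic stability is a well-known alternative to uniform convergence (Bousquet and Elisseeff, 2002; Shalev-Shwartz et al., 2010). Agarwal and Niyogi (2009) applied it to ranking, where a training pair is replaced by a test pair; see also Shen et al. (2019) and Lei et al. (2020). These are the closest precedents for our proof. They treat U-statistics, in which the weight of a pair does not depend on the other observations, so they do not directly cover SVHM. We also borrow the idea of drawing a control from the risk set of a case. It comes from the nested case-control design (Thomas, 1977; Goldstein and Langholz, 1992), and WCZ use it to motivate their weights.

In this work, we combine the two ideas. If a test control takes the place of a member of the test case's risk set, then neither the size of that risk set nor the law of the sample changes. The random denominators therefore never need to be compared with their limits. The resulting proof of the risk bound uses only conditioning, strong convexity and counting.

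One qualification is essential: **we do not prove WCZ's Theorem 3.2 as printed, because it is false**, even for the recommended tuning parameters. We prove a stronger form of its stochastic bound under weaker assumptions, characterize exactly when its conclusion holds, and correct its approximation term. Section 2 fixes notation, Section 3 states the results, and Section 4 gives counterexamples. The exchange is described in Appendix A, and the proofs are in Appendix B.

## 2. Risk Scores and Their Loss Functions

In this section, we write the population losses in terms of a case and a control, and then derive the empirical loss that the fitted score minimizes.

### 2.1 Notation and Population Losses

Let $T$ be an event time, $C$ a censoring time and $X\in\mathbb R^d$ a covariate vector. As in WCZ, $T$ and $C$ are independent given $X$, and $T$ has conditional hazard rate $h(t,x)$. We observe an i.i.d. sample $D=(Z_1,\dots,Z_n)$ of $Z=(Y,\Delta,X)$, where $Y=T\wedge C$ and $\Delta=I(T\le C)$. Follow-up ends at time $\tau$, so $Y\le\tau$. Put
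$$S(t)=P(Y\ge t),\qquad S(t\mid x)=P(Y\ge t\mid X=x),\qquad \bar h(t)=E[h(t,X)\mid Y\ge t].$$

Let $P_t$ be the law of $Z$ given $Y\ge t$. We call $(Z,\widetilde Z)$ a *case-control pair* if, given $Z$, the control $\widetilde Z$ has law $P_Y$. This is well defined because $S(Y)>0$ almost surely. With $\mu(dt,dx)=S(t\mid x)\,dt\,P_X(dx)$, the definitions of $h$ and $\bar h$ give, for measurable $\psi\ge0$,
$$E[\Delta\,\psi(Y,X)]=\int\psi h\,d\mu,\qquad E[\Delta\,\psi(Y,\widetilde X)]=\int\psi\bar h\,d\mu. \tag{1}$$

A decision function $f(t,x)$ predicts an event when $f>0$ and no event otherwise. Its weighted 0-1 risk and its hinge risk are
$$\mathcal R_0(f)=\int\{hI(f\le0)+\bar hI(f>0)\}\,d\mu,\qquad \mathcal R(f)=\int\{h[1-f]_++\bar h[1+f]_+\}\,d\mu .$$
The treatment of $f=0$ follows the prediction rule stated in WCZ's text. Their displayed formula for $\mathcal R_0$ charges this value to both classes, and with that convention the excess risk inequality below can fail at $f\equiv0$.

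### 2.2 The Profile Loss

SVHM fits $f(t,x)=\alpha(t)+g(x)$, where $\alpha$ is unrestricted and $g$ belongs to a reproducing kernel Hilbert space $\mathcal H$ with norm $\|\cdot\|$. Define
$$B_i=\{k:Y_k\ge Y_i\},\qquad r_i=|B_i|,\qquad \ell_g(x,x')=[2-g(x)+g(x')]_+ .$$
Observed event times are almost surely distinct. An event of subject $i$ contributes
$$\frac1{nr_i}\sum_{k\in B_i\setminus\{i\}}\Big\{[1-\alpha(Y_i)-g(X_i)]_++[1+\alpha(Y_i)+g(X_k)]_+\Big\}$$
to the SVHM loss. Each summand is at least $\ell_g(X_i,X_k)$, with equality for all $k$ when $\alpha(Y_i)=1-g(X_i)$. Hence the fitted score $\widehat g$ minimizes $\lambda\|g\|^2+\mathcal{PR}_n(g)$, where
$$\mathcal{PR}_n(g)=\frac1n\sum_{i=1}^n\frac{\Delta_i}{r_i}\sum_{k\in B_i\setminus\{i\}}\ell_g(X_i,X_k). \tag{2}$$
The population counterpart is the profile risk
$$\mathcal{PR}(g)=E[\Delta\,\ell_g(X,\widetilde X)].$$
We write $\mathcal{PR}^*$ for its infimum over measurable $g$.

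This is the functional used in WCZ's proof; the display in their Section 3.2 interchanges $X$ and $\widetilde X$. They also identify it with $\mathcal Q(g)=\inf_\alpha\mathcal R(\alpha+g)$. By (1) and the subadditivity of $[\cdot]_+$, we have $\mathcal{PR}\le\mathcal Q$, but equality can fail. Section 4.2 shows that a general consistency theorem must be stated for $\mathcal{PR}$.

## 3. Theoretical Properties

In this section, we first identify the optimal decision rule. We then state the risk bound and compare it with the published learning rate.

### 3.1 The Optimal Decision Rule

**Theorem 3.1** *The rule $f^*=\operatorname{sign}(h-\bar h)$ minimizes both $\mathcal R$ and $\mathcal R_0$, and*
$$\tfrac12\mathcal R(f^*)=\mathcal R_0(f^*)=P(T\le C)-\tfrac12\int|h-\bar h|\,d\mu .$$
*Moreover, every measurable $f$ satisfies $\mathcal R_0(f)-\mathcal R_0(f^*)\le\mathcal R(f)-\mathcal R(f^*)$.*

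This is WCZ's Theorem 3.1 without the restriction $|f|\le1$. All of it follows from one pointwise inequality, a weighted form of the hinge loss comparison of Zhang (2004); see also Bartlett et al. (2006).

### 3.2 Risk Bound and Asymptotic Properties

Let $\widehat\Lambda=\sum_i\Delta_i/r_i$ be the Nelson–Aalen estimator at the end of the study, and put $\Lambda_n=E\widehat\Lambda$.

**Theorem 3.2** *Let $\mathcal H$ have a continuous kernel $K$ with $K(x,x)\le1$. For all $n\ge1$ and $0<\lambda\le1$,*
$$E\big[\lambda\|\widehat g\|^2+\mathcal{PR}(\widehat g)\big]\le\inf_{g\in\mathcal H}\big\{\lambda\|g\|^2+\mathcal{PR}(g)\big\}+\frac{8+13\Lambda_n}{n\lambda}.$$
*Furthermore, $\Lambda_n\le\min\{1/S(\tau),\,1+\log n\}$.*

The theorem does not require compact support. At the price of a logarithm, it also allows $S(\tau)=0$.

Now take $\lambda=\lambda_n$, and let $\mathcal H_n$ be the space of the kernel $\exp(-|x-x'|^2/\sigma_n)$. Define the excess risk and the deterministic approximation error by
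$$\mathcal E_n=\lambda_n\|\widehat g\|^2+\mathcal{PR}(\widehat g)-\mathcal{PR}^*,\qquad A_n=\inf_{g\in\mathcal H_n}\{\lambda_n\|g\|^2+\mathcal{PR}(g)\}-\mathcal{PR}^* .$$
The hypotheses of WCZ's Theorem 3.2 are as follows.

**(H)** The support of $X$ is compact, $S(\tau\mid X)$ is bounded away from zero, $\lambda_n,\sigma_n\to0$, and for some $p\in(0,2)$,
$$\epsilon_n:=(n\lambda_n)^{-1/2}\sigma_n^{-(1/p-1/4)d}\to0 .$$

Its conclusion is
$$\mathcal E_n=O_p\big(\lambda_n+\sigma_n^{d/2}+\epsilon_n\big). \tag{3}$$

**Corollary 3.3** *Under (H),*
$$0\le\mathcal E_n-A_n=O_p\{(n\lambda_n)^{-1}\}=O_p(\epsilon_n^2).$$
*Consequently, (3) holds if and only if $A_n=O(\lambda_n+\sigma_n^{d/2}+\epsilon_n)$.*

The probabilistic part of the original proof ends with $\mathcal E_n-A_n=O_p(\epsilon_n)$, which Corollary 3.3 improves. The remaining step there asserts that $A_n=O(\lambda_n+\sigma_n^{d/2})$. That step treats the $\mathcal H_n$-norm of a smoothed minimizer as bounded, and it assigns a rate to the smoothing error without a regularity assumption. The next result is a valid replacement. Write $\varphi_\sigma$ for the density of $N(0,\sigma I_d/4)$.

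**Corollary 3.4** *Suppose that $S(\tau)>0$ and $\lambda_n,\sigma_n\to0$.*

*(a) If $\lambda_n\sigma_n^{-d/2}\to0$ and $n\lambda_n\to\infty$, then $E\mathcal E_n\to0$.*

*(b) Suppose that $\mathcal{PR}$ has a minimizer $g^*$ that is square integrable on $\mathbb R^d$ and satisfies $E|\varphi_\sigma*g^*(X)-g^*(X)|=O(\sigma^{\beta/2})$ as $\sigma\to0$, for some $\beta>0$. Then*
$$E\mathcal E_n=O\big\{\lambda_n\sigma_n^{-d/2}+\sigma_n^{\beta/2}+(n\lambda_n)^{-1}\big\}.$$

**Remark 1.** A smoothing error of the order asserted by WCZ corresponds to $\beta=d$. If the condition in (b) holds with this value and the penalty $\lambda_n$ is replaced by $\lambda_n\sigma_n^{d/2}$, then the published rate (3) follows for all sequences allowed by (H). Indeed, $2/p-1/2>1/2$ gives $(n\lambda_n\sigma_n^{d/2})^{-1}\le\epsilon_n^2$ for large $n$.

**Remark 2.** In (b), the choices $\sigma_n=n^{-2/(2\beta+d)}$ and $\lambda_n=n^{-(\beta+d)/(2\beta+d)}$ give $E\mathcal E_n=O(n^{-\beta/(2\beta+d)})$.

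## 4. Examples

In this section, two exponential models show why the published statement has to be changed.

### 4.1 Failure of the Published Rate

**Proposition 4.1** *Let $X$ be uniform on $[0,1]^d$ and let $C=\tau=1$. Let the hazard rate be $1$ when the first coordinate of $X$ is at most $1/2$, and $2$ otherwise. If $\liminf_n\lambda_n\sigma_n^{-d/2}>0$, then $\mathcal E_n$ does not tend to zero in probability. The same is true if $\mathcal E_n$ is defined with $\mathcal Q$ in place of $\mathcal{PR}$.*

For instance, take $p=1$ and $\lambda_n=\sigma_n^{d/2}=n^{-1/6}$, as recommended in WCZ's Remarks 1 and 2. Then (H) holds with $\epsilon_n=n^{-1/6}$, but (3) fails.

### 4.2 The Two Versions of the Profile Risk

**Proposition 4.2** *Let $X$ be uniform on $\{1,2,3\}$, with constant hazard rates $(h_1,h_2,h_3)=(1,3,9)$, and let $C=\tau=1/8$. For all tuning sequences satisfying (H), $\mathcal{PR}(\widehat g)\to\mathcal{PR}^*$ in probability, but $\mathcal Q(\widehat g)$ does not converge in probability to $\inf_g\mathcal Q(g)$.*

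Thus no admissible tuning repairs the published theorem if it is read as a statement about $\mathcal Q$.

## 5. Concluding Remarks

In this paper, we have bounded the stochastic error of SVHM by exchanging two observations. The size of a risk set depends only on who is at risk, so replacing one of its members by another subject at risk leaves its denominator intact. The effect on all the other risk sets is measured by the Nelson–Aalen estimator. The Gaussian form of the kernel matters only for the approximation error, where the published statement needed correction.

Our bound is in expectation, which suffices for statements in probability such as (3). We have not pursued exponential tail bounds, and we do not claim that the rate in Remark 2 is optimal for this loss.

## Appendix A. The Case-Control Exchange

The following construction is used only in the analysis.

**Input:** The sample $D=(Z_1,\dots,Z_n)$ and an independent case-control pair $(Z,\widetilde Z)$.

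**Step 1.** Replace $Z_1$ by $Z$.

**Step 2.** Let $B=\{k\in\{2,\dots,n\}:Y_k\ge Y\}$. If $B$ is nonempty, draw $J$ uniformly from $B$ and replace $Z_J$ by $\widetilde Z$. Otherwise set $J=0$ and make no further change.

**Output:** A sample $D'$ that differs from $D$ in at most two positions. Quantities computed from $D'$ carry a prime.

## Appendix B. Proof of Theorems

**Proof** (Theorem 3.1)

Put $m=h\wedge\bar h$. For every real $u$,
$$\begin{aligned}
h[1-u]_++\bar h[1+u]_+&=m\{[1-u]_++[1+u]_+\}+(h-m)[1-u]_++(\bar h-m)[1+u]_+\\
&\ge2m+(h-m)I(u\le0)+(\bar h-m)I(u>0)\\
&=m+hI(u\le0)+\bar hI(u>0)\ \ge\ 2m,
\end{aligned}$$
with equality throughout at $u=\operatorname{sign}(h-\bar h)$. Writing $M=\int m\,d\mu$ and integrating, we get $\mathcal R(f)-2M\ge\mathcal R_0(f)-M\ge0$, with equalities at $f^*$. The value of $M$ follows from $2m=h+\bar h-|h-\bar h|$ and (1) with $\psi=1$. ∎

**Proof** (Theorem 3.2)

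Since $|g(x)|\le\|g\|$, each map $g\mapsto\ell_g(x,x')$ is convex and 2-Lipschitz on $\mathcal H$. The objective $F(g)=\lambda\|g\|^2+\mathcal{PR}_n(g)$ is therefore continuous and strongly convex. Its minimizer $\widehat g$ is unique, and hence symmetric in the observations. Comparison with $g=0$ gives $\lambda\|\widehat g\|^2\le2$, so
$$0\le\ell_{\widehat g}\le2+2\sqrt{2/\lambda}\le5/\lambda. \tag{A.1}$$

*First, we show that the exchange preserves the law of the sample.* Condition on $(Z,B,J)$, with $B$ nonempty. Then $Z_2,\dots,Z_n,\widetilde Z$ are independent, and $Z_J$ and $\widetilde Z$ both have law $P_Y$. Replacing one by the other does not change the conditional law of the sample. Thus $(D',J)$ has the same law as $((Z,Z_2,\dots,Z_n),J)$. In particular, $D'$ is distributed as $D$. Moreover, given $D'$, the index $J$ is uniform on $B=B_1'\setminus\{1\}$ whenever this set is nonempty.

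Let $G$ be either a fixed score or $\widehat g'$. By symmetry, the $n$ terms of $\mathcal{PR}'_n(G)$ in (2) have the same mean. Since $|B|=r_1'-1$, averaging over $J$ gives
$$E\,\mathcal{PR}_n'(G)=E\Big[\frac{\Delta_1'}{r_1'}\sum_{k\in B}\ell_G(X_1',X_k')\Big]=E\Big[\Delta\Big(1-\frac1{r_1'}\Big)\ell_G(X,\widetilde X)\Big]. \tag{A.2}$$
Both integrands vanish when $B$ is empty.

*Second, we bound the effect of the exchange on the fitted score.* Let $a_i(g)$ be the average of $\ell_g(X_i,X_k)$ over all $k\in B_i$. Because $\ell_g(x,x)=2$, the loss $\mathcal{PR}_n(g)$ equals $n^{-1}\sum_i\Delta_ia_i(g)$ up to a term free of $g$.

For each of the at most two replaced indices $i$, the function $\Delta_ia_i-\Delta_i'a_i'$ is 4-Lipschitz. For any other $i$, put $r=\max(r_i,r_i')$. The averages $a_i$ and $a_i'$ share at least $r-2$ terms, each having weight at least $1/r$ in both. After cancellation, each average retains total weight at most $2/r$, so $a_i-a_i'$ is $(8/r_i)$-Lipschitz. Summing over $i$, we see that $F-F'$ is Lipschitz with constant $L=8(1+\widehat\Lambda)/n$.

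By strong convexity, both $F(\widehat g')-F(\widehat g)$ and $F'(\widehat g)-F'(\widehat g')$ are at least $\lambda\|\widehat g-\widehat g'\|^2$. Their sum is at most $L\|\widehat g-\widehat g'\|$. Hence
$$\|\widehat g-\widehat g'\|\le\frac{4(1+\widehat\Lambda)}{n\lambda}. \tag{A.3}$$

*Third, we compare the two risks.* The pair $(Z,\widetilde Z)$ is independent of $D$, so $E\,\mathcal{PR}(\widehat g)=E[\Delta\,\ell_{\widehat g}(X,\widetilde X)]$. Also $E\,\mathcal{PR}_n(\widehat g)=E\,\mathcal{PR}_n'(\widehat g')$ and $E[\Delta/r_1']=\Lambda_n/n$. Therefore (A.1)–(A.3) give
$$\begin{aligned}
E[\mathcal{PR}(\widehat g)-\mathcal{PR}_n(\widehat g)]&=E\big[\Delta\,(\ell_{\widehat g}-\ell_{\widehat g'})(X,\widetilde X)\big]+E\Big[\frac{\Delta}{r_1'}\,\ell_{\widehat g'}(X,\widetilde X)\Big]\\
&\le\frac{8(1+\Lambda_n)}{n\lambda}+\frac{5\Lambda_n}{n\lambda}.
\end{aligned}$$
For fixed $g\in\mathcal H$, minimality and (A.2) give $EF(\widehat g)\le EF(g)\le\lambda\|g\|^2+\mathcal{PR}(g)$. Adding the two inequalities proves the risk bound.

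It remains to bound $\Lambda_n$. The subject with the $j$th largest observed time has $r_i\ge j$, so $\widehat\Lambda\le1+\log n$. Given $Z_1$, the count $r_1-1$ is binomial with parameters $n-1$ and $s=S(Y_1)\ge S(\tau)$. Thus $E[n/r_1\mid Z_1]=\{1-(1-s)^n\}/s$, and $\Lambda_n\le E[n/r_1]\le1/S(\tau)$. ∎

**Proof** (Corollary 3.3)

By definition $\mathcal E_n\ge A_n$, so Theorem 3.2 and Markov's inequality give $\mathcal E_n-A_n=O_p\{(n\lambda_n)^{-1}\}$. For large $n$ we have $(n\lambda_n)^{-1}\le\epsilon_n^2\le\epsilon_n$. The equivalence follows because $A_n$ is nonnegative and deterministic. ∎

**Proof** (Corollary 3.4)

We use Gaussian smoothing, as in Steinwart and Scovel (2007), together with the standard description of a kernel space (Steinwart and Christmann, 2008, Theorem 4.21). It states that if $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$ for a map $\Phi$ into a Hilbert space, then $\mathcal H$ consists of the functions $g=\langle w,\Phi(\cdot)\rangle$, and $\|g\|$ is the infimum of $\|w\|$ over such representations.

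For our kernel we may take $\Phi(x)=(\pi\sigma_n)^{d/4}\varphi_{\sigma_n}(x-\cdot)\in L_2(\mathbb R^d)$. Hence, for $u\in L_2(\mathbb R^d)$ and $g\in\mathcal H_n$,
$$\|\varphi_{\sigma_n}*u\|^2\le(\pi\sigma_n)^{-d/2}\|u\|_{L_2}^2,\qquad \|g\|_{L_2}^2\le(\pi\sigma_n)^{d/2}\|g\|^2. \tag{A.4}$$
The second inequality uses $\|\varphi_\sigma*w\|_{L_2}\le\|w\|_{L_2}$. Next, the law of $\widetilde X$ is at most $P_X/S(\tau)$. With $c_0=1+1/S(\tau)$, this gives
$$|\mathcal{PR}(g)-\mathcal{PR}(u)|\le c_0\,E|g(X)-u(X)| \tag{A.5}$$
whenever $\mathcal{PR}(u)$ is finite. Using $\varphi_{\sigma_n}*u$ in the definition of $A_n$, we obtain
$$A_n\le\lambda_n(\pi\sigma_n)^{-d/2}\|u\|_{L_2}^2+c_0\,E|\varphi_{\sigma_n}*u(X)-u(X)|+\mathcal{PR}(u)-\mathcal{PR}^*.$$
Part (b) follows from Theorem 3.2 on taking $u=g^*$.

For (a), let $u$ be continuous with compact support. Then $\varphi_{\sigma_n}*u\to u$ uniformly, so $\limsup A_n\le\mathcal{PR}(u)-\mathcal{PR}^*$. The right side can be made arbitrarily small. Indeed, if $\mathcal{PR}(g)<\infty$, the truncations $g_N$ of $g$ to $[-N,N]$ satisfy $\ell_{g_N}\le\max(2,\ell_g)$, so $\mathcal{PR}(g_N)\to\mathcal{PR}(g)$ by dominated convergence. Each $g_N$ is an $L_1(P_X)$ limit of continuous functions with compact support, and (A.5) applies. Thus $A_n\to0$, and Theorem 3.2 completes the proof. ∎

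**Proof** (Proposition 4.1)

Here $1<\bar h(t)<2$, so $f^*(t,x)=g_0(x)$ does not depend on $t$. By Theorem 3.1,
$$\mathcal{PR}(g_0)\le\mathcal Q(g_0)\le\mathcal R(f^*)<2P(T\le C)=\mathcal{PR}(0)=\mathcal Q(0).$$
Suppose that $\mathcal E_n\to0$ in probability. Then both of its nonnegative parts, $\lambda_n\|\widehat g\|^2$ and $\mathcal{PR}(\widehat g)-\mathcal{PR}^*$, tend to zero in probability. Since $\sigma_n^{d/2}=O(\lambda_n)$, (A.4) gives $\int_{[0,1]^d}\widehat g^{\,2}\,dx\to0$ in probability. By (A.5), $\mathcal{PR}(\widehat g)\to\mathcal{PR}(0)>\mathcal{PR}^*$ in probability, a contradiction.

By (1), the bound (A.5) also holds for $\mathcal R(\alpha+\cdot)$, uniformly in $\alpha$, and hence for $\mathcal Q$. The same argument therefore applies to $\mathcal Q$. ∎

**Proof** (Proposition 4.2)

For any score $g$, the functions $\sum_{a=1}^3g(a)\exp(-|\cdot-a|^2/\sigma_n)$ have bounded $\mathcal H_n$-norms and converge to $g$ on $\{1,2,3\}$. Thus $A_n\to0$, and Corollary 3.3 gives $\mathcal{PR}(\widehat g)\to\mathcal{PR}^*$ in probability.

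The inequality $\bar h(t)>3$ is equivalent to $e^{8t}<3$, so $3<\bar h<9$ on $[0,\tau]$. Hence $f^*(t,\cdot)=g_0:=(-1,-1,1)$ and $\inf\mathcal Q=\mathcal R(f^*)$. The convex function $u\mapsto h[1-u]_++\bar h[1+u]_+$ has slopes $-h$, $\bar h-h$ and $\bar h$, all bounded away from zero. So there is $c>0$ such that, for all $\alpha$ and $g$,
$$\begin{aligned}
\mathcal R(\alpha+g)-\mathcal R(f^*)&\ge c\int_0^\tau\sum_a|\alpha(t)+g(a)-g_0(a)|\,dt\\
&\ge c\tau\max_{a,b}|(g-g_0)(a)-(g-g_0)(b)|\ \ge\ c\tau\,|\mathcal{PR}(g)-\mathcal{PR}(g_0)|.
\end{aligned}$$
The last expression is therefore a lower bound for $\mathcal Q(g)-\inf\mathcal Q$, and it suffices to show that $\mathcal{PR}(g_0)>\mathcal{PR}^*$. We have
$$\mathcal{PR}(g)=\sum_{a,b}h_am_{ab}\,\ell_g(a,b),\qquad m_{ab}=m_{ba}=\int_0^\tau\frac{e^{-(h_a+h_b)t}}{9S(t)}\,dt.$$
Changing $g_0(1)$ from $-1$ to $-2$ changes this risk by $m_{12}+m_{13}-3m_{12}$, which is negative because $m_{13}<m_{12}$. ∎
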